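\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[a4paper,total={6.8in,10in}]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{eg}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Ch}{\mathrm{C}}
\newcommand{\tP}{\widetilde{P}}
\newcommand{\tT}{\widetilde{T}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Can Fairness and Accuracy Be Exactly in Accord?\\ Ideal Distributions Beyond Chernoff Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Dutta et al.\ (ICML 2020) says that a detector which is fair on biased data is Bayes optimal for certain ideal distributions, on which it is fair as well. It concerns one threshold and measures fairness by Chernoff exponents. We show that its construction can fail, and that equal exponents permit a gap in false negative rates close to one. We then prove an exact version for all distributions with positive densities, using randomization to break ties. A single ideal pair has Bayes detectors that, at every threshold, satisfy exact equal opportunity on the given data, are the most accurate detectors to do so, and satisfy exact equalized odds on the ideal data. Among all pairs that are exactly fair on both datasets, this pair is the nearest in every $f$-divergence if and only if the two groups' log-likelihood ratios are ordered in dispersion. Without that condition, an explicit pooling construction is the nearest for the negative class in every $f$-divergence, and a variant solves the maximum likelihood problem. Finally, for atomless likelihood ratios, we determine the value and all minimizers of the optimization that Dutta et al.\ posed for selecting ideal distributions.
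\end{abstract}

\section{Introduction}

Dutta et al.~\cite{dutta} proposed that the trade-off between fairness and accuracy comes from measuring accuracy on biased data. Their main result describes \emph{ideal} distributions whose Bayes optimal detector is fair twice over: on the ideal data, and on the data to which it is actually applied. Both guarantees equate upper bounds on error probabilities, and both concern one choice of misclassification costs. This leads us to ask:
\begin{center}
\textit{Can one ideal dataset make the optimal detector exactly fair on both datasets, whatever the costs?}
\end{center}

The answer is yes, and we also determine how far such a dataset must be from the given one. We make four contributions.

\begin{itemize}[leftmargin=*]
\item \textit{Limits of the existing construction:} We exhibit distributions for which \cite[Theorem 2]{dutta} is false, whichever more separable privileged group is chosen. We also show that fairness in exponents gives no nontrivial uniform bound on the gap in false negative rates (Theorem~\ref{thm:limits}).

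\item \textit{Exactly ideal distributions:} We construct an ideal pair for which exponents are replaced by error probabilities, and one threshold by all thresholds (Theorem~\ref{thm:exact}). No moment or parametric assumption is needed. For atomless likelihood ratios, we describe all such pairs.

\item \textit{The nearest ideal distributions:} We find the least possible distortion of the negative class, in every $f$-divergence at once, over all pairs that are exactly fair on both datasets. This gives a necessary and sufficient condition for one pair to be the nearest for both classes, and an explicit maximum likelihood solution (Theorem~\ref{thm:nearest}).

\item \textit{From feasibility to optimality:} In \cite{dutta}, the existence theorem is used to show that a Kullback--Leibler (KL) minimization is feasible. For atomless likelihood ratios, we reduce this infinite-dimensional problem exactly to a one-parameter family of convex problems in two real variables. The pair constructed in \cite{dutta} is never a minimizer (Theorem~\ref{thm:opt}).
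\end{itemize}

\textbf{Related Work:} The closest work after \cite{dutta} is that of Sharma et al.~\cite{steering}. They call a distribution ideal if all its cost-sensitive Bayes classifiers are exactly fair on it, and they compute nearby ideal distributions in parametric families such as the normal and log-normal. We take the requirement of all costs from them. On the \emph{given} data, their guarantee is an equal opportunity gap of at most $\sqrt{8\,\mathrm{KL}}$, where $\mathrm{KL}$ is the divergence between the two datasets. Here that gap is zero and the distributions are arbitrary. They also observe that exponents do not translate easily into standard fairness metrics, and that the optimization of \cite{dutta} is not known to be efficiently solvable. Nichani et al.~\cite{nichani} estimate differences in Chernoff information and relate them to privacy. The recovery results of \cite{blum,howfar} start from an ideal distribution and a model of bias, whereas we start from the biased data alone.

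Several of our tools are known. Obtaining equal opportunity by thresholding goes back to \cite{hardt}. Nandy et al.~\cite{nandy} obtain it at all thresholds by replacing a score with its rank among the positive examples of its group. We use that rank to build distributions for which the transformed score is the true log-likelihood ratio. Our pooling argument is inspired by weak optimal transport on the line, where optimizers do not depend on the convex cost~\cite{gozlan}, come from convex hulls of integrated quantile functions~\cite{alfonsi}, and reduce to the quantile coupling under a monotonicity condition~\cite{shu}. Those results concern convex functions of a displacement. Ours concern $f$-divergences and use a composition of two ROC curves. Simultaneous minimization of $f$-divergences is familiar from robust testing~\cite{huber}.

\section{Preliminaries}\label{sec:prelim}

\textbf{Setup:} We use the population model of \cite{dutta}. Given the label $Y=y\in\{0,1\}$, the features have density $P_y(x)$ in the unprivileged group and $Q_y(x)$ in the privileged group. All four densities are positive, $P_0\ne P_1$, and $Q_0\neq Q_1$. The labels have weights $\pi_0,\pi_1>0$ that sum to one. Let
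\[
T_0=\log\frac{P_1}{P_0},\qquad T_1=\log\frac{Q_1}{Q_0},\qquad L=\frac{P_0}{P_1}=e^{-T_0}.
\]
A detector $T(x)\ge\tau$ predicts $1$ when the inequality holds. We write FNR and FPR for its false negative and false positive rates. The likelihood ratio detector with threshold $\tau$ minimizes $\mathrm{FNR}+e^{\tau}\,\mathrm{FPR}$, so varying $\tau$ covers all positive costs. Equal opportunity means equal FNR in the two groups, and equalized odds means equal FNR and equal FPR. An expectation $\E$ without a subscript is under $P_1$.

\begin{rem}[Randomization]\label{rem:seed}
We let $x$ include two independent coordinates $\xi_1,\xi_2$ that, under both $P_0$ and $P_1$, are uniform on $(0,1)$ and independent of the other features. Ideal distributions and divergences are defined on this enlarged space. Some such device is unavoidable, since deterministic detectors on a finite alphabet have only finitely many FNRs. We use $\xi_1$ only when $T_0$ has atoms, and $\xi_2$ only for pooling in Section~\ref{sec:nearest}.
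\end{rem}

\textbf{Background on Exponents and Divergences:} The Chernoff exponent of the FNR on the given data and the Chernoff information are
\[
E_{\mathrm{FN},T}(\tau)=-\log\inf_{s>0}\E\big[e^{-s(T-\tau)}\big],\qquad \Ch(P_0,P_1)=-\log\inf_{0<s<1}\E[L^s].
\]
Since $\E[L^s]\ge1$ for $s\geq1$, we have $\Ch(P_0,P_1)=E_{\mathrm{FN},T_0}(0)$. Put $c=\Ch(Q_0,Q_1)$. For a convex $f$ on $(0,\infty)$ with $f(1)=0$, let $\D_f(R\|S)=\E_S[f(R/S)]$. The KL divergence $\D$ is the case $f(t)=t\log t$.

For a candidate pair $(\tP_0,\tP_1)$ we write $\tT=\log(\tP_1/\tP_0)$. The pair is \emph{tilted} if $\tP_0\propto P_0^{1-w}P_1^w$ and $\tP_1\propto P_0^{1-v}P_1^v$ for some real $w,v$. Theorem 2 of \cite{dutta} states that, if $\Ch(P_0,P_1)<c$, some tilted pair has these two properties:
\begin{enumerate}[label=(D\arabic*),itemsep=0pt]
\item The detector $\tT\ge0$ is equivalent to $T_0\ge\tau_0^*$, where $E_{\mathrm{FN},T_0}(\tau_0^*)=c$.
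\item $\Ch(\tP_0,\tP_1)=c$.
\end{enumerate}

\textbf{Background on Ranks:} Let $F$ be the distribution function of $T_0$ under $P_1$, and $G$ that of $T_1$ under $Q_1$. Their left-continuous quantile functions are $F^{-1}$ and $G^{-1}$. The \emph{rank} of $x$ among positive examples is
\[
U=F(T_0-)+\xi_1\big(F(T_0)-F(T_0-)\big).
\]
It is uniform under $P_1$, and $T_0=F^{-1}(U)$ almost surely~\cite{ruschendorf}. Define
\[
a=e^{-F^{-1}},\qquad b=e^{-G^{-1}},\qquad A(u)=\int_0^u a,\qquad B(u)=\int_0^u b.
\]
Then $L=a(U)$. The functions $a,b$ are positive and nonincreasing on $(0,1)$, and each integrates to one. Thus $A,B$ are concave increasing bijections of $[0,1]$. They are the two groups' ROC curves, up to a reflection, by the following form of the Neyman--Pearson lemma (see Appendix~\ref{app:background}).

\begin{lem}\label{lem:np}
Every measurable set $R$ satisfies $P_0(R)\le A(P_1(R))$. Equality holds for the sets $\{U<u\}$. If $T_0$ has no atoms, these are the only cases of equality, up to null sets.
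\end{lem}

\textbf{Goals:} As in \cite{dutta}, the privileged group keeps its distributions and its Bayes detectors. For the unprivileged group we seek the following.

\begin{defn}
A pair of positive densities $(\tP_0,\tP_1)$ is \emph{doubly fair} if
\begin{equation}\label{eq:df}
P_1(\tT<\tau)=\tP_1(\tT<\tau)=Q_1(T_1<\tau)\qquad\text{for all }\tau\in\mathbb R.
\end{equation}
It is \emph{exactly ideal} if, in addition, for every $\tau$ the detector $\tT\ge\tau$ has the smallest FPR under $P_0$ among all detectors whose FNR under $P_1$ is at most $Q_1(T_1<\tau)$.
\end{defn}

\section{Main Results}

\subsection{Tilting and Exponents: Two Limitations}\label{sec:limits}

We begin with the reasons for changing both the construction and the fairness criterion.

\begin{thm}[Limits of Tilting]\label{thm:limits}\leavevmode
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item On $\mathbb R$, let $P_y(x)\propto e^{(y-1/2)x-|x|/2}/(1+x^4)$. Both KL divergences between $P_0$ and $P_1$ are finite and positive, yet every tilted pair has $\Ch(\tP_0,\tP_1)\le\Ch(P_0,P_1)$. Hence no tilted pair satisfies \textup{(D2)} for any $c>\Ch(P_0,P_1)$.
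\item For each $\delta\in(0,1)$, there are distributions on two letters with $\Ch(P_0,P_1)<c$ for which the threshold $\tau_0^*$ in \textup{(D1)} exists, but the FNRs of $T_0\ge\tau_0^*$ and $T_1\ge0$ differ by more than $1-\delta$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:limits}. The argument in \cite{dutta} relies on their Property 4, that the log-generating function of $T_0$ is finite everywhere with a derivative taking all real values. This holds for their Gaussian example, but it does not follow from positivity of the densities.

\subsection{Matching Ranks: Ideal Distributions with Exact Fairness at Every Threshold}\label{sec:exact}

We leave the positive class alone. To each individual we assign the likelihood ratio of the privileged individual of the same rank, and this determines the negative class. The result is the \emph{quantile pair}
\begin{equation}
P_0^*(x)=b(U(x))\,P_1(x),\qquad P_1^*(x)=P_1(x),
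\end{equation}
whose log-likelihood ratio is $T^*=G^{-1}(U)$.

\begin{thm}[Exactly Ideal Distributions]\label{thm:exact}
For all distributions in the setup of Section~\ref{sec:prelim}, the following hold.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item (Given data) The quantile pair is exactly ideal. In particular, $E_{\mathrm{FN},T^*}(0)=c$.
\item (Ideal data) For $y=0,1$, the law of $T^*$ under $P_y^*$ is the law of $T_1$ under $Q_y$. Hence equalized odds holds at every threshold, and $\Ch(P_0^*,P_1^*)=c$.
\item (Uniqueness) If $T_0$ has no atoms, the exactly ideal pairs are precisely $(gP_0^*,gP_1^*)$ with $g>0$ and $\E[g\mid T^*]=1$. If $T_1$ has no atoms either, the quantile pair minimizes $\D_f(\tP_y\|P_y)$ among them, for both $y$ and every $f$.
\end{itemize}
\end{thm}

The proof is in Appendix~\ref{app:exact}. Since entire laws agree, both fairness guarantees remain exact for the detector $\sum_{i=1}^n T^*(X_i)\ge\tau$ based on $n$ independent observations, for every $n$.

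\begin{rem}[Repairing (D1) and (D2)]
If the tilted form is dropped, the original conclusions can be met whenever $\tau_0^*$ exists and $u_0=P_1(T_0<\tau_0^*)$ lies in $(0,1)$. Take a piecewise linear increasing bijection $\sigma$ of $[0,1]$ with $\sigma(u_0)=Q_1(T_1<0)$. Set $\tP_1=\sigma'(U)P_1$ and $\tP_0=b(\sigma(U))\tP_1$. Then $\sigma(U)$ is uniform under $\tP_1$, which gives \textup{(D2)}. Also $\{\tT<0\}=\{U<u_0\}$ almost surely, which gives \textup{(D1)}.
\end{rem}

\begin{rem}[Changing All Groups]
Suppose that there are finitely many groups, with proportions $p_z$, common label weights, and functions $a_z,A_z$. Apply the construction to every group with $b=\sum_zp_za_z$. By Lemma~\ref{lem:np}, the least cost on the given data of a classifier with FNR $u$ in every group is $u+e^\tau(1-\sum_zp_zA_z(u))$. This is minimized when $u$ is the length of $\{b>e^{-\tau}\}$, which is the FNR of $T^*\ge\tau$. So, for every cost, the unconstrained Bayes classifier of the ideal data is an optimal equal opportunity classifier of the given data.
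\end{rem}

\subsection{Pooling: The Nearest Distributions That Are Fair on Both Datasets}\label{sec:nearest}

We now minimize distortion over the much larger class of doubly fair pairs. Here $\tP_1$ may differ from $P_1$, and $\tT$ need not be a function of $T_0$. The answer is governed by the curve $\Gamma=A\circ B^{-1}$.

Let $\check\Gamma$ be the greatest convex minorant of $\Gamma$ on $[0,1]$, and let $\rho(u)$ be its right derivative at $B(u)$. We call the component intervals of $\{u:\check\Gamma(B(u))<A(u)\}$ \emph{pools}. The next lemma reshuffles ranks within each pool.

\begin{lem}\label{lem:pool}
The function $\rho$ is positive and finite on $(0,1)$. There is a variable $V=V(x)$, uniform under $P_1$ and equal to $U$ outside the pools, such that $\rho(V)=\rho(U)$ and $\E[a(U)\mid V]=\rho(V)b(V)$ almost surely.
\end{lem}

The \emph{pooled pair} is
\begin{equation}
P_0^\circ(x)=\frac{P_0(x)}{\rho(U(x))},\qquad P_1^\circ(x)=\frac{P_0^\circ(x)}{b(V(x))}.
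\end{equation}

\begin{thm}[Nearest Doubly Fair Distributions]\label{thm:nearest}
For all distributions in the setup of Section~\ref{sec:prelim}, the following hold.
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item The pooled pair is doubly fair. For every doubly fair pair and every $f$,
\[
\D_f(\tP_0\|P_0)\ \ge\ \D_f(P_0^\circ\|P_0)=\int_0^1 a\,f(1/\rho).
\]
\item If in addition $\tP_1=P_1$, then $\D_f(\tP_0\|P_0)\ge\D_f(P_0^*\|P_0)=\int_0^1a\,f(b/a)$.
\item Some doubly fair pair minimizes $\D_f(\tP_y\|P_y)$ over all doubly fair pairs, for both $y$ and every $f$, if and only if
\begin{equation}\label{eq:disp}
G^{-1}-F^{-1}\ \text{ is nondecreasing on }(0,1).
\end{equation}
In that case the quantile pair does so.
\item Let $\D(Q_1\|Q_0)<\infty$ and $\bar P=\pi_0P_0+\pi_1P_1$. The pooled pair built from $(\bar P,P_1)$ in place of $(P_0,P_1)$ minimizes the maximum likelihood objective $\pi_0\D(P_0\|\tP_0)+\pi_1\D(P_1\|\tP_1)$ over all doubly fair pairs.
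\end{enumerate}
\end{thm}

The idea of the lower bound is to use a fair detector as a test between $\tP_0$ and $P_0$. If its FNR is $u$, then fairness on the ideal data forces it to reject a fraction $B(u)$ of $\tP_0$. Fairness on the given data allows it to reject at most a fraction $A(u)$ of $P_0$. So the two distributions are at least as distinguishable as $\Gamma$ indicates, and by mixing tests, as $\check\Gamma$ indicates. Pooling makes them exactly that distinguishable. The full proofs are in Appendix~\ref{app:nearest}.

Condition \eqref{eq:disp} is the dispersive order~\cite{shaked}: between any two ranks, the evidence grows at least as much in the privileged group as in the unprivileged group.

\subsection{From Feasibility to Optimality: Solving the Exponent-Constrained Problem}\label{sec:opt}

To select an ideal pair, Dutta et al.\ pose the optimization
\begin{equation}\label{eq:opt}
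\inf_{\tP_0,\tP_1}\ J:=\pi_0\D(\tP_0\|P_0)+\pi_1\D(\tP_1\|P_1)\qquad\text{subject to}\qquad E_{\mathrm{FN},\tT}(0)=c.
\end{equation}
A well-defined detector with this exponent requires $\tP_1>0$ almost everywhere. We allow $\tP_0$ to vanish, in which case $\tT=+\infty$.

Put $\varepsilon=e^{-c}$. For $r\ge0$ and $z>0$, let
\[
\omega(r)=\pi_1+\pi_0r,\qquad \theta(r)=\frac{\pi_0r}{\omega(r)},\qquad H(r,z)=\omega(r)\,(z/r)^{\theta(r)},
\]
where $(z/r)^{\theta(r)}$ takes its limiting value $1$ at $r=0$. For $s>0$, define a convex function of $(\mu,\lambda)\in\mathbb R\times[0,\infty)$ by
\begin{equation}\label{eq:psi}
\Psi_s(\mu,\lambda)=\lambda\varepsilon+\E\Big[\max_{r\ge0}\big\{H(r,L)\,e^{\mu(\theta(r)-\pi_0)}-\lambda r^s\big\}\Big].
\end{equation}

\begin{thm}[Solution of the Optimization]\label{thm:opt}
Suppose that $T_0$ has no atoms and $\Ch(P_0,P_1)<c$. For each $s>0$, the function $\Psi_s$ attains its minimum $\psi_s$ at some $(\mu,\lambda)$. There, the maximizer $r(x)$ in \eqref{eq:psi} is almost surely unique and is a nondecreasing function of $L(x)$. The formulas
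\[
\tP_1^{(s)}\propto\big(e^{\mu}L/r\big)^{\theta(r)}P_1,\qquad \tP_0^{(s)}=r\,\tP_1^{(s)}
\]
define a pair of probability densities. For $s=0$, let $\tP_1^{(0)}=P_1$, $\tP_0^{(0)}=P_0(\cdot\mid U<\varepsilon)$ and $\psi_0=A(\varepsilon)^{\pi_0}$. Then:
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item The value of \eqref{eq:opt} is $-\log\sup_{s\ge0}\psi_s$.
\item Its minimizers are exactly the pairs $(\tP_0^{(s)},\tP_1^{(s)})$ for which $s$ attains this supremum.
\item No tilted pair is a minimizer.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:opt}. It fixes the Chernoff parameter $s$ and shows that the resulting problem has no duality gap, although its constraint is not convex.

\section{Numerical Examples}

\begin{eg}[Gaussians]
As in \cite{dutta}, let $P_0=\mathcal N(1,1)$, $Q_0=\mathcal N(0,1)$, $P_1=Q_1=\mathcal N(4,1)$ and $\pi_0=\pi_1=1/2$.
\end{eg}

With $\Phi$ the standard normal distribution function, $F^{-1}=9/2+3\Phi^{-1}$ and $G^{-1}=8+4\Phi^{-1}$, so \eqref{eq:disp} holds. The quantile pair is $(Q_0,Q_1)$, which is the tilted pair found in \cite{dutta}, and it has $J=1/4$. By Theorem~\ref{thm:nearest}, no doubly fair pair is nearer, Gaussian or otherwise. By Theorem~\ref{thm:opt}, the value of \eqref{eq:opt} is strictly below $1/4$. The exponent constraint therefore saves distortion only by giving up \eqref{eq:df}.

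More generally, suppose that within each group the two classes are Gaussian with a common covariance. At Mahalanobis distance $d$, the quantile function is $d^2/2+d\,\Phi^{-1}$ and the Chernoff information is $d^2/8$. Hence $\Ch(P_0,P_1)<c$ implies \eqref{eq:disp}, and the least $J$ over all doubly fair pairs is
\[
4\pi_0\Big(\sqrt{\Ch(Q_0,Q_1)}-\sqrt{\Ch(P_0,P_1)}\Big)^2.
\]

\begin{eg}[A Pool]
On three letters, let $P_1=Q_1$ be uniform, $P_0=(1/2,1/3,1/6)$ and $Q_0=(0.48,0.48,0.04)$.
\end{eg}

The quantile pair is $(Q_0,Q_1)$, with $\D(P_0^*\|P_0)\approx0.098$. The first two letters form a pool with $\rho=125/144$. The pooled pair is $P_0^\circ=(0.576,0.384,0.04)$ and $P_1^\circ=(2/5,4/15,1/3)$. It attains the smallest possible value $\D(P_0^\circ\|P_0)\approx0.079$, at the price of moving the positive class.

\section{Discussion}

The accord between fairness and accuracy proposed in \cite{dutta} holds for actual error rates and for all costs at once. It needs a rank transformation in place of an exponential tilt. The distortion that it requires is read off from the two ROC curves. As in \cite{dutta}, an ideal pair is a candidate for the unbiased data, and its existence does not show that it generated the observations.

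Two questions remain. When \eqref{eq:disp} fails, we solve the maximum likelihood problem but have no closed form for the minimum of $J$ over doubly fair pairs. Also, Theorem~\ref{thm:opt} leaves a search over the scalar $s$, which we have not shown to be unimodal. It is an exact characterization, and we claim no bound on running time.

\appendix

\section{Background on Ranks and the Convex Order}\label{app:background}

\begin{proof}[Proof of Lemma~\ref{lem:np}]
Let $u=P_1(R)$. The cases $u=0,1$ are immediate. Otherwise,
\[
A(u)-P_0(R)=\E\big[(\one\{U<u\}-\one_R)(a(U)-a(u))\big].
\]
The integrand is nonnegative, and it vanishes if $R=\{U<u\}$. If $T_0$ has no atoms, then $a$ is strictly decreasing. Equality then forces the first factor to vanish almost surely.
\end{proof}

We use the following standard facts \cite[Section 3.A]{shaked}. The equivalence with (iv) is Strassen's theorem~\cite{strassen}.

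\begin{lem}[Convex Order]\label{lem:cx}
For positive random variables $W,W'$ with the same finite mean, the following are equivalent.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\E f(W)\le\E f(W')$ for every convex $f$ on $(0,\infty)$.
\item $\E(W-k)_+\le\E(W'-k)_+$ for every $k>0$.
\item The nonincreasing rearrangements of $W,W'$ on $(0,1)$ satisfy $\int_0^uW^{\downarrow}\le\int_0^uW'^{\downarrow}$ for every $u$.
\item There is a coupling with $\E[W'\mid W]=W$.
\end{enumerate}
\end{lem}

\section{Appendix to Section~\ref{sec:limits}}\label{app:limits}

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
\textbf{Claim 1.} The two normalizing constants agree by symmetry, so $T_0(x)=x$. Both densities have finite first moments and they differ, so both KL divergences are finite and positive. Up to an additive constant,
\[
\Lambda(u):=\log\int P_0^{1-u}P_1^u\quad\text{equals}\quad\log\int\frac{e^{(u-1/2)x-|x|/2}}{1+x^4}\,dx,
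\]
which is finite exactly when $u\in[0,1]$. A tilted pair must therefore have $w,v\in[0,1]$. On this interval $\Lambda\le0$ by H\"older's inequality. So, for $u\in(0,1)$,
\[
-\log\int\tP_0^{1-u}\tP_1^u=(1-u)\Lambda(w)+u\Lambda(v)-\Lambda((1-u)w+uv)\le-\min_{[0,1]}\Lambda=\Ch(P_0,P_1).
\]

\textbf{Claim 2.} On $\{0,1\}$, let $Q_0(1)=\delta/4$ and $Q_1(1)=\delta/2$. The detector $T_1\ge0$ accepts only the letter $1$, so its FNR is $1-\delta/2$. Let $P_0(0)=2\gamma$ and $P_1(0)=\gamma$. Then
\[
\Ch(P_0,P_1)\le-\log\sum_x\min\{P_0(x),P_1(x)\}=-\log(1-\gamma),
\]
so we may choose $\gamma<\min\{\delta/2,e^{-c}\}$ with $\Ch(P_0,P_1)<c$.

We have $T_0(0)=-\log2$ and $T_0(1)>0$. For $\tau\in[-\log2,0]$, the exponent $E_{\mathrm{FN},T_0}(\tau)$ is the binary KL divergence of $p$ from $\gamma$, where $pT_0(0)+(1-p)T_0(1)=\tau$. It moves continuously from $\log(1/\gamma)>c$ to $\Ch(P_0,P_1)<c$. Since the exponent is nonincreasing on $\mathbb R$, the threshold $\tau_0^*$ exists and must lie in $(-\log2,0)$. Its detector has FNR $\gamma<\delta/2$.
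\end{proof}

\section{Appendix to Section~\ref{sec:exact}}\label{app:exact}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Since $U$ is uniform under $P_1$, the function $P_0^*$ is a probability density and $T^*$ has distribution function $G$ under $P_1=P_1^*$. This gives \eqref{eq:df}. For every Borel set $S$,
\[
P_0^*(T^*\in S)=\E\big[e^{-T^*}\one\{T^*\in S\}\big]=\int_Se^{-t}\,dG(t)=Q_0(T_1\in S).
\]
Both $E_{\mathrm{FN},T^*}(0)$ and $\Ch(P_0^*,P_1^*)$ depend only on the law of $T^*$ under $P_1$, so both equal $c$.

Let $u_\tau=Q_1(T_1<\tau)$. The rejection region $\{T^*<\tau\}$ is $\{U<u_\tau\}$ up to a null set, so the FPR under $P_0$ is $1-A(u_\tau)$. By Lemma~\ref{lem:np}, no detector with FNR at most $u_\tau$ does better. This proves the first two claims.

Now suppose that $T_0$ has no atoms, and take any exactly ideal pair. The set $\{\tT<\tau\}$ has probability $u_\tau$ under $P_1$ and $A(u_\tau)$ under $P_0$. By Lemma~\ref{lem:np}, it equals $\{T^*<\tau\}$ almost surely. Taking all rational $\tau$ gives $\tT=T^*$ almost surely. Hence the pair is $(gP_0^*,gP_1^*)$ with $g=\tP_1/P_1$. The law of $T^*$ is the same under $gP_1$ and $P_1$ exactly when $\E[g\mid T^*]=1$. Conversely, any positive $g$ with this property gives two probability densities with log-likelihood ratio $T^*$ that satisfy \eqref{eq:df}, hence an exactly ideal pair.

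If $T_1$ also has no atoms, then $U=G(T^*)$, so $\E[g\mid U]=1$. Jensen's inequality given $U$ yields
\[
\D_f(gP_0^*\|P_0)=\E\big[a(U)f\big(g\,b(U)/a(U)\big)\big]\ge\E\big[a(U)f\big(b(U)/a(U)\big)\big]=\D_f(P_0^*\|P_0).
\]
Finally, $\D_f(P_1^*\|P_1)=0$.
\end{proof}

\section{Appendix to Section~\ref{sec:nearest}}\label{app:nearest}

Since $\Gamma$ is continuous, $\check\Gamma$ is continuous, agrees with $\Gamma$ at $0$ and $1$, and is affine on each component of $\{\check\Gamma<\Gamma\}$. Put
\[
m=\rho b,\qquad M(u)=\int_0^um=\check\Gamma(B(u))\le A(u).
\]
On each pool, $\rho$ is constant, and $M=A$ at both endpoints. Outside the pools, $m=a$ almost everywhere, because the absolutely continuous function $A-M$ has derivative zero almost everywhere on its zero set. Consequently,
\begin{equation}\label{eq:swap}
\int_0^1a\,\varphi(\rho)=\int_0^1m\,\varphi(\rho)\qquad\text{for every measurable }\varphi\ge0.
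\end{equation}

\subsection{Proof of Lemma~\ref{lem:pool}}

\begin{proof}
For $t\in(0,1)$, the function $t'\mapsto\Gamma(t/2)(t'-t/2)$ is an affine minorant of $\Gamma$ that is positive at $t$. So $\check\Gamma(t)>0$, and the right derivative at $t$ is at least $\check\Gamma(t)/t>0$. It is finite by convexity.

Fix a pool $I=(\alpha,\beta)$. Both $a$ and $m$ are nonincreasing on $I$, and $\int_\alpha^um\le\int_\alpha^ua$ with equality at $u=\beta$. By Lemma~\ref{lem:cx}, there is a pair $(W,W')$ with $\E[W'\mid W]=W$ whose marginals are the images of the uniform law on $I$ under $m$ and $a$. Given $(W,W')$, draw $V$ and $U$ independently from the uniform law on $I$, conditioned on $m(V)=W$ and on $a(U)=W'$ respectively. Then $U$ and $V$ are uniform on $I$, and $\E[a(U)\mid V]=m(V)$.

Use this conditional law of $V$ given $U$ on each of the countably many pools, realizing it with $\xi_2$. Outside the pools put $V=U$. The stated properties follow.
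\end{proof}

\subsection{Proof of Theorem~\ref{thm:nearest}}

\begin{proof}
For a candidate pair write $r=\tP_0/\tP_1$. Condition \eqref{eq:df} says that, under both $P_1$ and $\tP_1$, the variable $r$ is distributed as $b$ of a uniform variable.

\textbf{Claim 1.} By Lemma~\ref{lem:pool}, the ratio $P_1^\circ/P_1=a(U)/m(V)$ has conditional mean one given $V$. So $P_1^\circ$ is a probability density under which $V$ is uniform. Hence $P_0^\circ=b(V)P_1^\circ$ is a probability density too, and the pair is doubly fair. The formula for $\D_f(P_0^\circ\|P_0)$ holds because $U$ has density $a$ under $P_0$.

For the lower bound, fix $k>0$ and put $h=\max_{u\in[0,1]}(B(u)-kA(u))$. The function $t\mapsto(t-h)/k$ is an affine minorant of $\Gamma$, hence of $\check\Gamma$. Thus $B-kM\le h$. Since $\rho$ is nondecreasing, $b-km=b(1-k\rho)$ is positive exactly on an initial interval. Using \eqref{eq:swap},
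\begin{equation}\label{eq:upper}
\E_{P_0}\Big(\frac{P_0^\circ}{P_0}-k\Big)_+=\int_0^1m\Big(\frac1\rho-k\Big)_+=\int_0^1(b-km)_+=\max_u\big(B(u)-kM(u)\big)\le h.
\end{equation}

Take any doubly fair pair, and let $u_0$ be the smallest maximizer of $B-kA$. We claim that some set $R$ has
\begin{equation}\label{eq:R}
P_1(R)=u_0,\qquad\tP_0(R)=B(u_0).
\end{equation}
If $u_0$ is $0$ or $1$, take the empty set or the whole space. Otherwise, $b$ is not constant on any open interval containing $u_0$. If it were, $B-kA$ would be convex there with an interior maximum, hence constant, contradicting the choice of $u_0$. By monotonicity, either $b>b(u_0)$ throughout $(0,u_0)$, or $b<b(u_0)$ throughout $(u_0,1)$. Let $S=(b(u_0),\infty)$ in the first case and $S=[b(u_0),\infty)$ in the second. Then $b^{-1}(S)$ is $(0,u_0)$ up to an endpoint. For $R=\{r\in S\}$, the law of $r$ under $P_1$ gives $P_1(R)=u_0$. Its law under $\tP_1$ gives $\tP_0(R)=\E_{\tP_1}[r\one_R]=B(u_0)$. This proves \eqref{eq:R}.

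By Lemma~\ref{lem:np},
\begin{equation}\label{eq:lower}
\E_{P_0}\Big(\frac{\tP_0}{P_0}-k\Big)_+\ge\tP_0(R)-kP_0(R)\ge B(u_0)-kA(u_0)=h.
\end{equation}
Both density ratios have mean one under $P_0$. The claim follows from \eqref{eq:upper}, \eqref{eq:lower} and Lemma~\ref{lem:cx}.

\textbf{Claim 2.} If $\tP_1=P_1$, then
\[
\E_{P_0}\Big(\frac{\tP_0}{P_0}-k\Big)_+=\E(r-kL)_+=\int_0^\infty P_1(kL\le t<r)\,dt\ge\int_0^\infty\big(P_1(r>t)-P_1(kL>t)\big)_+dt.
\]
The last integral is the same for all doubly fair pairs. Equality holds for $r=b(U)$, because the events $\{b(U)>t\}$ and $\{ka(U)>t\}$ are nested. Now apply Lemma~\ref{lem:cx}.

\textbf{Claim 3.} Almost everywhere, $\Gamma'\circ B=a/b=\exp(G^{-1}-F^{-1})$. Under \eqref{eq:disp}, the absolutely continuous function $\Gamma$ is therefore convex. There are no pools, and the pooled pair is the quantile pair. It is optimal for $y=0$ by Claim 1, and its divergence for $y=1$ is zero.

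Conversely, suppose that a simultaneous minimizer exists. Take $f(t)=(\sqrt t-1)^2$, which is strictly convex and has $\D_f\le2$. Comparison with the quantile pair forces $\tP_1=P_1$. Claims 1 and 2 then give
\begin{equation}\label{eq:jensen}
\int_0^1a\,f(b/a)\le\int_0^1a\,f(1/\rho).
\end{equation}
Outside the pools, the integrands agree almost everywhere. On a pool $I$, the constant $1/\rho$ is the mean of $b/a$ with weight $a$, since $\int_Im=\int_Ia$. The ratio $b/a$ is not almost everywhere constant on $I$, since that would give $M=A$ on $I$. Hence Jensen's inequality is strict: $\int_Ia\,f(b/a)>\int_Ia\,f(1/\rho)$. By \eqref{eq:jensen}, there are no pools. So $a/b$ agrees almost everywhere with the nondecreasing function $\rho$, and left continuity gives \eqref{eq:disp}.

\textbf{Claim 4.} For a doubly fair pair, $\tT$ is integrable under $P_1$ with mean $\D(Q_1\|Q_0)$. Therefore $\D(P_1\|\tP_1)=\D(P_1\|\tP_0)-\D(Q_1\|Q_0)$. Splitting $\log(P_y/\tP_0)$ as $\log(P_y/\bar P)+\log(\bar P/\tP_0)$ gives
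\[
\sum_y\pi_y\D(P_y\|\tP_y)=\sum_y\pi_y\D(P_y\|\bar P)-\pi_1\D(Q_1\|Q_0)+\D(\bar P\|\tP_0).
\]
Only the last term depends on the pair, and the others are finite. That term is $\D_f(\tP_0\|\bar P)$ with $f=-\log$. Condition \eqref{eq:df} does not involve $P_0$, so Claim 1 applied to $(\bar P,P_1)$ finishes the proof.
\end{proof}

\section{Appendix to Section~\ref{sec:opt}}\label{app:opt}

We assume the hypotheses of Theorem~\ref{thm:opt}. A pair is described by $r=\tP_0/\tP_1\ge0$ and $g=\tP_1/P_1>0$, with $\E[g]=\E[rg]=1$. Its exponent is $-\log\inf_{s>0}\E[r^s]$. We use the convention $r^0=\one\{r>0\}$. For $s\ge0$, let $\mathcal C_s$ be the class of pairs with $\E[r^s]\le\varepsilon$.

\subsection{A Fixed Chernoff Parameter}

\begin{lem}\label{lem:fixed}
For each $s\ge0$, the pair $(\tP_0^{(s)},\tP_1^{(s)})$ is well defined as described in Theorem~\ref{thm:opt}. It is the unique minimizer of $J$ over $\mathcal C_s$, and its cost is $-\log\psi_s$. Its ratio $r$ is a nonincreasing function of $U$, is at most a constant times $L$, and satisfies $\E[r^s]=\varepsilon$.
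\end{lem}

\begin{proof}
For $s=0$, take a pair in $\mathcal C_0$ and put $R=\{r>0\}$. By Lemma~\ref{lem:np},
\[
J\ge\pi_0\D\big(\tP_0\|P_0(\cdot\mid R)\big)-\pi_0\log P_0(R)\ge-\pi_0\log A(\varepsilon).
\]
Equality holds exactly when $\tP_1=P_1$, $\tP_0=P_0(\cdot\mid R)$ and $R=\{U<\varepsilon\}$. This pair has $r=L\one\{U<\varepsilon\}/A(\varepsilon)$, which has the stated properties.

Now let $s>0$, and write
\[
K_\mu(r)=H(r,L)\,e^{\mu(\theta(r)-\pi_0)}=e^{-\pi_0\mu}H(r,e^\mu L).
\]

\textbf{Step 1: The pointwise maximum.} Differentiation gives
\[
\partial_rH(r,z)=H(r,z)\,\theta'(r)\log(z/r),\qquad\theta'(r)>0.
\]
So $H(\cdot,z)$ increases strictly on $[0,z]$, decreases strictly afterwards, and has maximum $\pi_1+\pi_0z$. The maximum in \eqref{eq:psi} is therefore attained, all maximizers lie in $[0,e^\mu L]$, and $\Psi_s$ is finite.

For $0<r\le z<z'$, we have $\partial_rH(r,z')>\partial_rH(r,z)$. Hence
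\[
H(r',z')-H(r,z')>H(r',z)-H(r,z)\qquad\text{whenever }0\le r<r'\le z<z'.
\]
Thus, for fixed $(\mu,\lambda)$, every maximizer at a larger value of $L$ is at least every maximizer at a smaller value. Values of $L$ with several maximizers give disjoint nonempty open intervals of $r$, so there are only countably many. Since $L$ has no atoms, the maximizer is almost surely unique. It is nondecreasing in $L=a(U)$.

\textbf{Step 2: The minimum of $\Psi_s$.} The integrand in \eqref{eq:psi} is positive, and is a supremum of continuous convex functions of $(\mu,\lambda)$. So $\Psi_s$ is convex and, by Fatou's lemma, lower semicontinuous. Choosing $r=0$ gives $\Psi_s\ge\lambda\varepsilon+\pi_1e^{-\pi_0\mu}$. Choosing $r=2$ on a fixed set of $P_1$-probability $\varepsilon2^{-s}$, and $r=0$ elsewhere, bounds $\Psi_s$ below by a positive constant times $e^{\mu(\theta(2)-\pi_0)}$. Here $\theta(2)>\theta(1)=\pi_0$. The sublevel sets are therefore compact, and the minimum is attained.

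We next exclude $\lambda=0$. By the AM--GM inequality, $\Psi_s(\mu,0)=e^{-\pi_0\mu}(\pi_1+\pi_0e^\mu)\ge1$. Let $r_\lambda$ be the maximizer at $(0,\lambda)$. Then
\[
\Psi_s(0,\lambda)\le1+\lambda\big(\varepsilon-\E[r_\lambda^s]\big).
\]
Since $r_\lambda\le L$ and $H(r_\lambda,L)\ge H(L,L)-\lambda L^s$, we have $r_\lambda\to L$ as $\lambda\downarrow0$. Fatou's lemma gives
\[
\liminf_{\lambda\downarrow0}\E[r_\lambda^s]\ge\E[L^s]\ge e^{-\Ch(P_0,P_1)}>\varepsilon.
\]
So $\psi_s<1$, and every minimizer $(\mu,\lambda)$ has $\lambda>0$.

\textbf{Step 3: Feasibility.} Fix such a minimizer and its pointwise maximizer $r$. We use Danskin's theorem~\cite{danskin}: if a function and its gradient in a parameter are jointly continuous, its maximum over a compact set is differentiable wherever the maximizer is unique, with the gradient evaluated at that maximizer. It applies for almost every $x$, since by Step 1 the maximum can locally be taken over a fixed compact interval. Each integrand is convex in $(\mu,\lambda)$, so its difference quotients are bounded between two integrable ones. We may therefore differentiate under the expectation, and obtain
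\[
\E[r^s]=\varepsilon,\qquad\E\big[(\theta(r)-\pi_0)K_\mu(r)\big]=0.
\]
In particular, $\psi_s=\E[K_\mu(r)]$. Put $g=K_\mu(r)/(\psi_s\,\omega(r))$, which is proportional to $(e^\mu L/r)^{\theta(r)}$. Then $\E[\omega(r)g]=1$ and $\pi_0\E[rg]=\E[\theta(r)\omega(r)g]=\pi_0$. Hence $\E[rg]=\E[g]=1$, and $(r,g)$ is a pair in $\mathcal C_s$.

\textbf{Step 4: Optimality.} Take any $(\hat r,\hat g)$ in $\mathcal C_s$ and put $q=\omega(\hat r)\hat g$. Then $\E[q]=1$ and $\E[q\,\theta(\hat r)]=\pi_0$. By Jensen's inequality,
\[
J=\E\Big[\pi_1\hat g\log\hat g+\pi_0\hat r\hat g\log\frac{\hat r\hat g}{L}\Big]=\E\Big[q\log\frac{q}{H(\hat r,L)}\Big]=\E\Big[q\log\frac{q}{K_\mu(\hat r)}\Big]\ge-\log\E[K_\mu(\hat r)].
\]
Moreover,
\[
\E[K_\mu(\hat r)]\le\E\big[K_\mu(\hat r)-\lambda\hat r^s\big]+\lambda\varepsilon\le\psi_s.
\]
So $J\ge-\log\psi_s$. Equality holds exactly when $\hat r=r$ and $q=K_\mu(r)/\psi_s$ almost surely, that is, for the pair of Step 3.
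\end{proof}

\subsection{Meeting the Constraint with Equality}

A pair from Lemma~\ref{lem:fixed} may have exponent greater than $c$. We can move it towards $(P_0,P_1)$ until the exponent is exactly $c$.

\begin{lem}\label{lem:equality}
For each $s\ge0$, some pair with exponent exactly $c$ has $J\le-\log\psi_s$.
\end{lem}

\begin{proof}
Start from $\tP_y=\tP_y^{(s)}$, with ratio $r$. For $t\in[0,1]$, let $S_t=\{|U-1/2|<t/2\}$. On $S_t$, replace $\tP_y$ by $\tP_y(S_t)\,P_y(\cdot\mid S_t)$ for both $y$, making no change when $t=0$. By the log-sum inequality, this does not increase $J$. The new ratio $\ell_t$ equals $r$ outside $S_t$ and $\kappa_tL$ on $S_t$, where
\[
\kappa_t=\frac{\E_{\tP_1}[r\mid S_t]}{\E[L\mid S_t]}.
\]
The function $\kappa_t$ is continuous on $(0,1]$. It is bounded near $0$, because $r$ and $1/L$ are bounded for $U$ near $1/2$. We have $\ell_0=r$, $\ell_1=L$, and $\ell_{t_n}\to\ell_t$ almost surely whenever $t_n\to t$.

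Also, $P_1(\ell_t>1)>0$ for every $t$. This is clear at $t=1$. For $t<1$, note that $r$ is nonincreasing in $U$, has mean one under $\tP_1$, and is not identically one. So $\ell_t=r>1$ for all sufficiently small $U$.

Put $\phi(t)=\inf_{p>0}\E[\ell_t^p]$. Since $\ell_t$ is at most a constant times $L$, dominated convergence as $p\downarrow0$ gives $\phi(t)\le\E[\ell_t^0]$ as well. Thus
\[
\phi(0)\le\varepsilon<e^{-\Ch(P_0,P_1)}=\phi(1).
\]

The function $\phi$ is lower semicontinuous. To see this, let $t_n\to t$ and choose $p_n>0$ with $\E[\ell_{t_n}^{p_n}]\le\phi(t_n)+1/n\le2$. Pass to a subsequence that realizes $\liminf\phi(t_n)$ and has $p_n\to p\in[0,\infty]$. Fatou's lemma excludes $p=\infty$, because $P_1(\ell_t>1)>0$. It then gives $\liminf\phi(t_n)\ge\E[\ell_t^p]\ge\phi(t)$.

The function $\phi$ is also upper semicontinuous on $[0,1)$. Indeed, for $t\le t'<1$, the functions $\ell_t$ agree outside $S_{t'}$ and are uniformly bounded on $S_{t'}$. So each function $t\mapsto\E[\ell_t^p]$ is either continuous or identically infinite on $[0,1)$, and $\phi$ is their infimum.

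By lower semicontinuity, there is a largest $t$ with $\phi(t)\le\varepsilon$, and it is less than $1$. By upper semicontinuity, $\phi(t)=\varepsilon$ there.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}

\begin{proof}
The assertions about a fixed $s$ were proved in Lemma~\ref{lem:fixed}.

\textbf{Claim 1.} Consider a feasible pair of \eqref{eq:opt}. Its ratio $r$ has mean one under $\tP_1$ and is not identically one, so $P_1(r>1)>0$. Choose $s_n\to s\in[0,\infty]$ with $\E[r^{s_n}]\to\varepsilon$. Fatou's lemma shows that $s<\infty$ and $\E[r^s]\le\varepsilon$. So the pair belongs to $\mathcal C_s$, and $J\ge-\log\psi_s$ by Lemma~\ref{lem:fixed}. Lemma~\ref{lem:equality} gives the matching upper bound on the value.

\textbf{Claim 2.} A minimizer belongs to some $\mathcal C_s$, and by Claim 1 its cost is at most $-\log\psi_s$. By Lemma~\ref{lem:fixed}, it is the pair indexed by $s$, and $s$ attains the supremum.

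Conversely, suppose that $s$ attains the supremum. Its pair has exponent at least $c$, as shown in the proof of Lemma~\ref{lem:equality}. If the exponent were greater, we would have $\E[r^p]<\varepsilon$ for some $p>0$. The pair would then minimize $J$ over $\mathcal C_p$. But the unique minimizer over $\mathcal C_p$ has $\E[r^p]=\varepsilon$, a contradiction. So the pair is feasible, and it is optimal by Claim 1.

\textbf{Claim 3.} A tilted pair has $g\propto L^{1-v}$ and $r\propto L^{v-w}$. Suppose that it is a minimizer. Feasibility gives $v\ne w$, so $\log g$ and $\log L$ are affine functions of $t=\log r$, and $t$ has no atoms. Since $r>0$ everywhere, Claim 2 identifies the pair with one indexed by some $s>0$.

Write $\log(e^\mu L/r)=\alpha+\beta t$. The formula for $\tP_1^{(s)}$ shows that $\theta(e^t)(\alpha+\beta t)$ agrees with an affine function of $t$ at uncountably many points. By analyticity, they agree on all of $\mathbb R$. The first function tends to $0$ as $t\to-\infty$, so the affine function is zero, and then $\alpha=\beta=0$. Hence $r=e^\mu L$ and $g$ is constant. Normalization gives $(\tP_0,\tP_1)=(P_0,P_1)$, whose exponent is $\Ch(P_0,P_1)<c$. This contradicts feasibility.
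\end{proof}

\end{document}
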